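\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{A short convergence proof for the inexact gradient projection method with relative error tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theorems of Aguiar, Ferreira and Prudente for the gradient method with feasible inexact projections are proved by one short argument, which covers both constant and Armijo step sizes. The projection error is absorbed into the predicted decrease of the objective, after which a constant step satisfies an Armijo condition. The argument also gives the sharp range of constant step sizes, removes a continuity assumption on the error tolerance, and recovers the iteration-complexity bounds.
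\end{abstract}

\section{Introduction}
Let $C\subset\R^n$ be nonempty, closed and convex, and let $f:\R^n\to\R$ be continuously differentiable. Our subject is the problem
\begin{equation}\label{eq:P}
\min\{f(x):~x\in C\}.
\end{equation}
We write $f^*:=\inf_{x\in C}f(x)$, which may be $-\infty$, and $\Omega^*$ for the set of minimizers, which may be empty.

The gradient projection method for \eqref{eq:P} originates in \cite{Goldstein,LevitinPolyak}. Convergence of the whole sequence of iterates without compactness is usually obtained from quasi-Fej\'er convergence; see \cite{Burachik,Iusem} for convex objectives and \cite{BelloLucambio,KiwielMurty} for quasiconvex ones. Since exact projections can be expensive, inexact versions have been developed, for instance in \cite{BMR}. Aguiar, Ferreira and Prudente \cite{AFP} introduced one, called GInexPM, in which the approximate projection is feasible and obeys a relative error tolerance. Their main result is that cluster points of the iterates are stationary and that, for pseudoconvex $f$, the iterates converge to a solution whenever one exists. They prove it twice, by separate chains of lemmas, for a constant step size and for Armijo's step size.

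Two later papers are closely related. Ferreira, Lemes and Prudente \cite{FLP} add scaling and non-monotone line searches. Bello-Cruz, Gon\c{c}alves, Melo and Mohr \cite{BGMM} treat convex composite problems with a different line search. They deduce convergence from one key inequality, the quasi-Fej\'er theorem, and two cases according to whether the step sizes tend to zero. For exact proximal steps, a joint analysis of several step size rules was given by Salzo \cite{Salzo}.

\medskip
\noindent\textit{Contributions:} We prove the asymptotic convergence results of \cite{AFP}, for both step sizes at once, from two short lemmas. The simplification comes from a single number $\Delta_k$, the decrease predicted by the linear model plus the error allowed at iteration $k$. The projection inequality shows that $\Delta_k$ controls the length of the step, the failure of stationarity and the growth of the distance to any better point. Under either rule, a corrected objective value falls by at least a fixed multiple of $\tau_k\Delta_k$, where $\tau_k$ is the step size along the feasible direction. Hence the errors need no further bookkeeping and the constant step needs no separate analysis. The proof takes no limits of inexact projection mappings, and it uses neither a fixed-point characterization of stationarity nor the quasi-Fej\'er theorem. The remaining ingredients are standard and are credited where they appear.

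The hypotheses also become weaker. The condition $\alpha<(1-2\bar\gamma)/L$ of \cite{AFP} on the constant step is relaxed to $\alpha<2(1-\bar\gamma)/L$, which is sharp, and the error tolerance need not be continuous under Armijo's rule. We also fill a gap in the quasiconvex case; see Remark~\ref{rem:gap}.

\medskip
\noindent\textit{Content of the paper:} Section~\ref{sec:prel} fixes the notation and recalls the inexact projection. Section~\ref{sec:alg} states the method and its basic inequalities. The main theorem is proved in section~\ref{sec:conv} and the complexity bounds in section~\ref{sec:comp}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}
Throughout, $\N=\{0,1,\ldots\}$ and $\R^n$ carries its Euclidean inner product and norm. If $\nabla f$ is $L$-Lipschitz on $C$, integration along a segment gives the descent lemma \cite[Proposition~A.24]{Bertsekas}:
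\begin{equation}\label{eq:descent}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\|y-x\|^2,\qquad\forall~x,y\in C.
\end{equation}
We call $x\in C$ \emph{stationary} if $\ip{\nabla f(x)}{y-x}\ge0$ for all $y\in C$. With $x$ and $y$ ranging over $C$, the function $f$ is
\begin{itemize}
\item \emph{quasiconvex} if $f(y)\le f(x)$ implies $\ip{\nabla f(x)}{y-x}\le0$;
\item \emph{pseudoconvex} if $\ip{\nabla f(x)}{y-x}\ge0$ implies $f(y)\ge f(x)$;
\item \emph{$\mu$-strongly convex} if $f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\frac\mu2\|y-x\|^2$, where $\mu\ge0$. The case $\mu=0$ is convexity.
\end{itemize}
Convex functions are pseudoconvex, and stationary points of a pseudoconvex function belong to $\Omega^*$. It is also well known that pseudoconvex functions are quasiconvex. Indeed, if $f(y)\le f(x)$ and $\ip{\nabla f(x)}{y-x}>0$, then the maximum of $f$ on the segment $[x,y]$ is attained at a point $z\ne x,y$. There $f(z)>f(x)$ and $\ip{\nabla f(z)}{x-z}=0$, so $f$ is not pseudoconvex.

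\subsection{Inexact projection}
The following notion is the one used in \cite{AFP}.

\begin{definition}
Given $\gamma=(\gamma_1,\gamma_2,\gamma_3)\in\R^3_+$, an \emph{error tolerance} is any function $\varphi_\gamma$ with
\[
0\le\varphi_\gamma(u,v,w)\le\gamma_1\|v-u\|^2+\gamma_2\|w-v\|^2+\gamma_3\|w-u\|^2,\qquad\forall~u,v,w\in\R^n.
\]
The \emph{feasible inexact projections} of $v\in\R^n$ relative to $u\in C$ are the elements of
\[
\mathcal P_C(\varphi_\gamma,u,v):=\{w\in C:~\ip{v-w}{y-w}\le\varphi_\gamma(u,v,w),\quad\forall~y\in C\}.
\]
\end{definition}

This set contains the exact projection of $v$, which is the point $w\in C$ with $\ip{v-w}{y-w}\le0$ for all $y\in C$ \cite[Proposition~2.1.3]{Bertsekas}. We need one further property. It is a slightly weaker form of \cite[Lemma~3(b)]{AFP} and has a direct proof.

\begin{lemma}\label{le:proj}
Let $u\in C$ and $w\in\mathcal P_C(\varphi_\gamma,u,v)$, with $\gamma_2,\gamma_3<1/2$. Then
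\[
\ip{v-w}{y-w}\le\gamma_3\|w-u\|^2+\frac{\gamma_1+\gamma_2}{1-2\gamma_2}\|v-u\|^2,\qquad\forall~y\in C.
\]
\end{lemma}
\begin{proof}
Put $e:=\gamma_1\|v-u\|^2+\gamma_2\|w-v\|^2$, so that $\ip{v-w}{y-w}\le\gamma_3\|w-u\|^2+e$ for all $y\in C$. The case $y=u$ gives
\[
\|w-v\|^2=\|v-u\|^2-\|w-u\|^2+2\ip{v-w}{u-w}\le\|v-u\|^2+2e.
\]
Hence $e\le(\gamma_1+\gamma_2)\|v-u\|^2+2\gamma_2e$, and solving for $e$ finishes the proof.
\end{proof}

\section{GInexPM employing the constant or Armijo's step size rule}\label{sec:alg}
We write Algorithms~1 and~2 of \cite{AFP} as a single scheme.

\begin{algo}[GInexPM]\label{alg}
Fix $0\le\bar\gamma<1/2$ and one of the two rules below.
\begin{description}
\item[Step 0:] Take $x^0\in C$ and put $k=0$.
\item[Step 1:] Put $g^k:=\nabla f(x^k)$. With $\gamma_3^k\le\bar\gamma$, and with $\alpha_k,\gamma_1^k,\gamma_2^k,\tau_k$ obeying the rule, compute
\[
w^k\in\mathcal P_C(\varphi_{\gamma^k},x^k,x^k-\alpha_kg^k),\qquad d^k:=w^k-x^k,\qquad x^{k+1}:=x^k+\tau_kd^k.
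\]
\item[Step 2:] Increase $k$ by one and return to Step~1.
\end{description}
\end{algo}

\noindent\emph{Constant rule.} Here $\nabla f$ is assumed $L$-Lipschitz on $C$, with $L>0$. Fix $0\le\bar\gamma_2<1/2$ and a nonincreasing sequence $(b_k)_{k\ge-1}$ with limit zero. Take $\tau_k=1$ and $\alpha_k=\alpha$, subject to
\begin{equation}\label{eq:const}
0<\alpha<\frac{2(1-\bar\gamma)}{L},\qquad\gamma_2^k\le\bar\gamma_2,\qquad(\gamma_1^k+\gamma_2^k)\|g^k\|^2\le b_{k-1}-b_k.
\end{equation}
For this rule we define
\[
\alpha_{\min}=\alpha_{\max}:=\alpha,\qquad\sigma:=1-\frac{\alpha L}{2(1-\bar\gamma)}\in(0,1),\qquad r_k:=\frac{\alpha\,b_{k-1}}{1-2\bar\gamma_2}.
\]

\noindent\emph{Armijo's rule.} No Lipschitz condition is assumed. Fix $\sigma,\tau\in(0,1)$ and $0<\alpha_{\min}\le\alpha_{\max}$. Take $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and $\gamma_1^k=\gamma_2^k=0$, and let $\tau_k$ be the largest $t\in\{1,\tau,\tau^2,\ldots\}$ such that
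\begin{equation}\label{eq:armijo}
f(x^k+td^k)\le f(x^k)+\sigma t\ip{g^k}{d^k}.
\end{equation}
For this rule we define $r_k:=0$.

\medskip
In both cases $r_k$ measures the error still allowed from iteration $k$ on, and it decreases to zero. Set
\[
F_k:=f(x^k)+r_k,\qquad\Delta_k:=-\ip{g^k}{d^k}+r_k-r_{k+1},\qquad\xi:=\frac{2\alpha_{\max}}{\sigma}.
\]
The corrected value $F_k$ comes from \cite{AFP}. Making the same correction in $\Delta_k$ gives inequalities that read identically for the two rules.

\begin{lemma}\label{le:basic}
Algorithm~\ref{alg} is well defined and its iterates lie in $C$. For all $k\in\N$ and $y\in C$,
\begin{gather}
(1-\bar\gamma)\|d^k\|^2+\ip{d^k+\alpha_kg^k}{x^k-y}\le\alpha_k\Delta_k,\label{eq:A}\\
0\le\sigma\tau_k\Delta_k\le F_k-F_{k+1}.\label{eq:B}
\end{gather}
\end{lemma}
\begin{proof}
Suppose that $x^k\in C$. Lemma~\ref{le:proj}, together with \eqref{eq:const} or with $\gamma_1^k=\gamma_2^k=0$, gives
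\[
\ip{d^k+\alpha_kg^k}{d^k+x^k-y}\le\bar\gamma\|d^k\|^2+\alpha_k(r_k-r_{k+1}).
\]
This is \eqref{eq:A}. For $y=x^k$ it reads
\begin{equation}\label{eq:d}
(1-\bar\gamma)\|d^k\|^2\le\alpha_k\Delta_k,
\end{equation}
so $\Delta_k\ge0$. Under Armijo's rule, \eqref{eq:d} shows that $d^k=0$ or $\ip{g^k}{d^k}<0$. Thus \eqref{eq:armijo} holds for all small $t>0$, the step $\tau_k$ exists, and \eqref{eq:armijo} at $t=\tau_k$ is \eqref{eq:B}. Under the constant rule, \eqref{eq:B} follows from \eqref{eq:descent} and \eqref{eq:d}:
\begin{equation}\label{eq:constdec}
F_k-F_{k+1}\ge\Delta_k-\frac L2\|d^k\|^2\ge\sigma\Delta_k.
\end{equation}
In both cases $x^{k+1}\in[x^k,w^k]\subset C$, and the lemma follows by induction.
\end{proof}

Expanding $\|x^k-y+\tau_kd^k\|^2$ and using \eqref{eq:A} and $\tau_k^2\le\tau_k$, we obtain the usual distance estimate (compare \cite[Lemma~20]{AFP}): for all $y\in C$,
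\begin{equation}\label{eq:dist}
\|x^{k+1}-y\|^2\le\|x^k-y\|^2+2\alpha_k\tau_k\big[\Delta_k+\ip{g^k}{y-x^k}\big]-\tau_k(1-2\bar\gamma)\|d^k\|^2.
\end{equation}

\begin{remark}
In \cite{AFP} the method stops if $g^k=0$ under the constant rule, or if $d^k=0$ under Armijo's rule. In either case $x^k$ is stationary; in the second this is \eqref{eq:A} with $\Delta_k=0$. Then $x^k$ is the exact projection of $x^k-\alpha_kg^k$, so the run can be continued as a constant sequence. Omitting the stopping tests therefore loses nothing.
\end{remark}

\subsection{Asymptotic convergence analysis}\label{sec:conv}
We can now prove the main theorem. In the numbering of \cite{AFP}, item~(a) covers Theorem~6 and Proposition~19, item~(b) covers Corollaries~8 and~21 and Lemmas~9 and~22, and item~(c) covers Theorems~10 and~23.

\begin{theorem}\label{th:main}
Let $(x^k)_{k\in\N}$ be generated by Algorithm~\ref{alg} with either rule.
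\begin{itemize}
\item[(a)] Every cluster point of $(x^k)_{k\in\N}$ is stationary.
\item[(b)] If $f$ is quasiconvex, then either $(x^k)_{k\in\N}$ converges to a stationary point, or
\begin{equation}\label{eq:escape}
\Omega^*=\varnothing,\qquad\lim_{k\to\infty}\|x^k\|=\infty,\qquad\lim_{k\to\infty}f(x^k)=f^*.
\end{equation}
The first alternative holds if some $y\in C$ satisfies $f(y)\le\inf_kf(x^k)$.
\item[(c)] If $f$ is pseudoconvex, then $(x^k)_{k\in\N}$ has a cluster point if and only if $\Omega^*\ne\varnothing$. In that case it converges to a point of $\Omega^*$, and otherwise \eqref{eq:escape} holds.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:B}, $F_k$ decreases to some $\ell\ge-\infty$. Since $r_k\to0$, also $f(x^k)\to\ell$, and so $\ell\ge f^*$.

\smallskip
(a) Let $x^k\to\bar x$ along an infinite set $K\subset\N$. Then $\bar x\in C$ and $\ell=f(\bar x)$ is finite, so $\tau_k\Delta_k\to0$ by \eqref{eq:B}. It suffices to show that $\Delta_k\to0$ along an infinite subset of $K$. Indeed, $d^k\to0$ along that subset by \eqref{eq:d}, and dividing \eqref{eq:A} by $\alpha_k\ge\alpha_{\min}$ and passing to the limit gives $\ip{\nabla f(\bar x)}{\bar x-y}\le0$ for all $y\in C$.

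Under the constant rule $\tau_k=1$, and we are done. Under Armijo's rule, \eqref{eq:d} gives $\|d^k\|\le2\alpha_{\max}\|g^k\|$. After shrinking $K$, we thus have $d^k\to\bar d$ and $\Delta_k\to\bar\Delta:=-\ip{\nabla f(\bar x)}{\bar d}\ge0$ along $K$. If $\bar\Delta>0$, then, as $\sigma<1$, some $t\in\{1,\tau,\tau^2,\ldots\}$ satisfies $f(\bar x+t\bar d)<f(\bar x)-\sigma t\bar\Delta$. By continuity this $t$ satisfies \eqref{eq:armijo} for all large $k\in K$. For these $k$ we have $\tau_k\ge t$, contradicting $\tau_k\Delta_k\to0$. Hence $\bar\Delta=0$.

\smallskip
(b) The set $S:=\{y\in C:~f(y)\le f(x^k)\text{ for all large }k\}$ contains $\Omega^*$ and every $y\in C$ with $f(y)<\ell$. Let $y\in S$. Then $\ell$ is finite, and $\ip{g^k}{y-x^k}\le0$ for large $k$ by quasiconvexity. By \eqref{eq:dist} and \eqref{eq:B}, the sequence $\|x^k-y\|^2+\xi F_k$ is eventually nonincreasing. It is bounded below by $\xi\ell$, and $F_k\to\ell$. Therefore
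\begin{equation}\label{eq:opial}
\|x^k-y\|\text{ has a finite limit for every }y\in S.
\end{equation}

If there is no cluster point, then $\|x^k\|\to\infty$, so $S=\varnothing$ by \eqref{eq:opial}. Hence $\Omega^*=\varnothing$ and $\ell=f^*$, which is \eqref{eq:escape}. This case is excluded if some $y\in C$ has $f(y)\le\inf_kf(x^k)$, because such a $y$ lies in $S$.

Now let $\bar x$ be a cluster point. By (a) it is stationary. It remains to show that $\|x^k-\bar x\|$ converges, since its limit can only be zero. If $\bar x\in\Omega^*$, this is \eqref{eq:opial}. Otherwise take $y\in C$ with $f(y)<f(\bar x)=\ell$, and $s\in(0,1)$ so small that $z:=(1-s)y+s\bar x$ also satisfies $f(z)<\ell$. Then $y,z\in S$, and \eqref{eq:opial} gives the convergence of
\[
s\|x^k-\bar x\|^2=\|x^k-z\|^2-(1-s)\|x^k-y\|^2+s(1-s)\|y-\bar x\|^2.
\]

(c) Item (b) applies, and stationary points are now minimizers. Thus either the sequence converges to a point of $\Omega^*$, or \eqref{eq:escape} holds and there is no cluster point.
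\end{proof}

The argument that an Armijo step accepted strictly at a point is accepted nearby is classical; see \cite{Polak}. The comparison with points of lower objective value follows \cite{Burachik,Iusem,KiwielMurty}. The last step of (b) is an instance of the known fact that convergence of the distances extends from a set to its affine hull; see \cite{ArakcheevBauschke}.

\begin{remark}\label{rem:gap}
For pseudoconvex $f$ the points $y,z$ in the last step of (b) are not needed, since $\bar x\in\Omega^*$ by (a). For quasiconvex $f$ they replace the identity $\inf_kF_k=\inf_kf(x^k)$, which is stated in \cite[Corollary~5]{AFP} and used to prove \cite[Corollary~8]{AFP}, but can fail. Take $C=[-1,1]$, $f(x)=x^3$, $L=6$, $\bar\gamma=1/8$, $\alpha=1/12$ and $x^0=-1$. If $b_{-1}-b_0\ge648$, the tolerance $72\|v-u\|^2$ is allowed at $k=0$, and it admits $x^1=1$. Exact projections from then on give $x^{k+1}=x^k-(x^k)^2/4\downarrow0$. Thus $\inf_kF_k=0$, whereas $\inf_kf(x^k)=-1$. Item (b) shows that the statement of \cite[Corollary~8]{AFP} is nevertheless true.
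\end{remark}

\begin{remark}
The bound on $\alpha$ in \eqref{eq:const} is sharp. Take $C=[-1,1]$, $f(x)=Lx^2/2$, $\alpha=2(1-\bar\gamma)/L$ and the tolerance $\bar\gamma\|w-u\|^2$. From $u=1$ the gradient step leads to $v=2\bar\gamma-1$. The point $w=-1$ is admissible, because $(v-w)(y-w)=2\bar\gamma(y+1)\le4\bar\gamma$ for $y\in C$. By symmetry $x^k=(-1)^k$ is a possible run, and neither of its cluster points is stationary.
\end{remark}

\subsection{Iteration-complexity bound}\label{sec:comp}
The complexity bounds of \cite{AFP} follow by summing the same inequalities. In this section $\nabla f$ is $L$-Lipschitz on $C$, $f^*>-\infty$, $\eta:=F_0-f^*$ and $N\ge1$. Note that $F_0-F_N\le\eta$. Put $\tau_{\min}:=1$ under the constant rule, and under Armijo's rule put
\[
\tau_{\min}:=\min\left\{1,~\frac{2\tau(1-\sigma)(1-\bar\gamma)}{\alpha_{\max}L}\right\}.
\]

\begin{theorem}\label{th:comp}
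Under either rule, $\tau_k\ge\tau_{\min}$ for all $k\in\N$, and
\[
\min_{0\le k<N}\|w^k-x^k\|^2\le\frac{\alpha_{\max}\,\eta}{\sigma\tau_{\min}(1-\bar\gamma)N}.
\]
If moreover $f$ is convex and $x^*\in\Omega^*$, then
\[
\min_{0\le k<N}f(x^k)-f^*\le\frac{\|x^0-x^*\|^2+\xi\eta}{2\alpha_{\min}\tau_{\min}N}.
\]
\end{theorem}
\begin{proof}
Under Armijo's rule, \eqref{eq:descent} and \eqref{eq:d} give, for $t\in(0,1]$,
\[
f(x^k+td^k)\le f(x^k)-t\left[1-\frac{t\,\alpha_{\max}L}{2(1-\bar\gamma)}\right]\Delta_k.
\]
So \eqref{eq:armijo} holds as soon as $t\le2(1-\sigma)(1-\bar\gamma)/(\alpha_{\max}L)$, whence $\tau_k\ge\tau_{\min}$. For both rules, \eqref{eq:B} and \eqref{eq:d} now give
\[
\sigma\tau_{\min}(1-\bar\gamma)\|d^k\|^2\le\alpha_{\max}(F_k-F_{k+1}).
\]
For convex $f$, \eqref{eq:B} and \eqref{eq:dist} with $y=x^*$ give
\[
2\alpha_{\min}\tau_{\min}[f(x^k)-f^*]\le\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2+\xi(F_k-F_{k+1}).
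\]
Summing the last two inequalities over $0\le k<N$ yields the two bounds.
\end{proof}

Under the constant rule the first bound equals $\eta/(\nu N)$ with $\nu=(1-\bar\gamma)/\alpha-L/2$, and this $\nu$ is at least as large as the one in \cite[Theorem~11]{AFP}. For the shorter constant steps considered in \cite{AFP}, more is true.

\begin{theorem}\label{th:compconst}
Assume the constant rule with $\alpha\le(1-2\bar\gamma)/L$, and let $x^*\in\Omega^*$.
\begin{itemize}
\item[(a)] For each $y\in C$, $\displaystyle\min_{0\le k<N}\ip{g^k}{x^k-y}\le\frac{\|x^0-y\|^2+2\alpha\eta}{2\alpha N}$.
\item[(b)] If $f$ is convex, then $\displaystyle\min_{1\le k\le N}f(x^k)-f^*\le\frac{\|x^0-x^*\|^2+2\alpha r_0}{2\alpha N}$.
\item[(c)] If $f$ is $\mu$-strongly convex and $\gamma_1^k=\gamma_2^k=0$ for all $k$, then $\|x^{k+1}-x^*\|^2\le(1-\alpha\mu)\|x^k-x^*\|^2$.
\end{itemize}
\end{theorem}
\begin{proof}
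Since $\alpha L\le1-2\bar\gamma$, the first inequality in \eqref{eq:constdec} turns \eqref{eq:dist} into
\[
\|x^{k+1}-y\|^2\le\|x^k-y\|^2+2\alpha\big[F_k-F_{k+1}+\ip{g^k}{y-x^k}\big].
\]
Summation gives (a). If $f$ is $\mu$-strongly convex, the choice $y=x^*$ yields
\[
\|x^{k+1}-x^*\|^2+2\alpha[f(x^{k+1})-f^*]\le(1-\alpha\mu)\|x^k-x^*\|^2+2\alpha(r_k-r_{k+1}).
\]
Summation with $\mu=0$ gives (b). In (c), condition \eqref{eq:const} holds with $b_k\equiv0$, so we may take $r_k\equiv0$.
\end{proof}

Theorems~\ref{th:comp} and~\ref{th:compconst} give the inequalities of \cite[Theorems~11--13, 15, 25 and~26]{AFP}. Theorems~13 and~26 there are printed with $\|x^0-x^*\|$, although their proofs produce its square, as above. As in the proof of \cite[Theorem~12]{AFP}, the index attaining the minimum in Theorem~\ref{th:compconst}(a) may depend on $y$.

\section{Conclusions}\label{sec:concl}
Once the allowed projection error is counted as part of the predicted decrease, both versions of GInexPM satisfy the two inequalities \eqref{eq:A} and \eqref{eq:B}. These, with one continuity argument for the line search, give stationarity of cluster points and convergence of the whole sequence under generalized convexity. They also show that the constant step need not shrink to zero as $\bar\gamma$ approaches $1/2$: the step $\alpha=1/L$ is admissible for every $\bar\gamma<1/2$.

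\begin{thebibliography}{99}

\bibitem{AFP}
A.~A. Aguiar, O.~P. Ferreira, and L.~F. Prudente.
Inexact gradient projection method with relative error tolerance.
arXiv:2101.11146, January 2021. Statement numbers refer to this version.

\bibitem{ArakcheevBauschke}
A.~Arakcheev and H.~H. Bauschke.
On Opial's lemma.
arXiv:2503.22004, 2025.

\bibitem{BGMM}
Y.~Bello-Cruz, M.~L.~N. Gon\c{c}alves, J.~G. Melo, and C.~Mohr.
A relative inexact proximal gradient method with an explicit linesearch.
arXiv:2404.10987, 2024.

\bibitem{BelloLucambio}
J.~Y. Bello~Cruz and L.~R. Lucambio~P\'erez.
Convergence of a projected gradient method variant for quasiconvex objectives.
\emph{Nonlinear Anal.}, 73:2917--2922, 2010.

\bibitem{Bertsekas}
D.~P. Bertsekas.
\emph{Nonlinear Programming}.
Athena Scientific, second edition, 1999.

\bibitem{BMR}
E.~G. Birgin, J.~M. Mart\'{\i}nez, and M.~Raydan.
Inexact spectral projected gradient methods on convex sets.
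\emph{IMA J. Numer. Anal.}, 23:539--559, 2003.

\bibitem{Burachik}
R.~Burachik, L.~M. Gra\~na Drummond, A.~N. Iusem, and B.~F. Svaiter.
Full convergence of the steepest descent method with inexact line searches.
\emph{Optimization}, 32:137--146, 1995.

\bibitem{FLP}
O.~P. Ferreira, M.~V. Lemes, and L.~F. Prudente.
On the inexact scaled gradient projection method.
arXiv:2106.04786, 2021.

\bibitem{Goldstein}
A.~A. Goldstein.
Convex programming in Hilbert space.
\emph{Bull. Amer. Math. Soc.}, 70:709--710, 1964.

\bibitem{Iusem}
A.~N. Iusem.
On the convergence properties of the projected gradient method for convex optimization.
\emph{Comput. Appl. Math.}, 22:37--52, 2003.

\bibitem{KiwielMurty}
K.~C. Kiwiel and K.~Murty.
Convergence of the steepest descent method for minimizing quasiconvex functions.
\emph{J. Optim. Theory Appl.}, 89:221--226, 1996.

\bibitem{LevitinPolyak}
E.~S. Levitin and B.~T. Polyak.
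Constrained minimization methods.
\emph{USSR Comput. Math. Math. Phys.}, 6(5):1--50, 1966.

\bibitem{Polak}
E.~Polak.
\emph{Computational Methods in Optimization: A Unified Approach}.
Academic Press, 1971.

\bibitem{Salzo}
S.~Salzo.
The variable metric forward-backward splitting algorithm under mild differentiability assumptions.
\emph{SIAM J. Optim.}, 27:2153--2181, 2017.

\end{thebibliography}
\end{document}
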